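# THE BIT COMPLEXITY OF A DESCENT STEP AT A KKT POINT OF FINITE MULTIPLICITY

Claude

*Autonomous unpublished manuscript*

Suppose that a nonlinear program has inequality constraints and integer polynomial data of size $L$, and that the origin is a KKT point of finite multiplicity $\kappa$. We study the number of bit operations needed to

(a) decide whether this point is a local minimum, and

(b) write down a rational feasible point with a smaller objective value, when it is not.

We show that $L^{O(1)}\kappa^{O(\log\log\kappa)}$ bit operations suffice for both tasks. For (b) the exponent is best possible up to a constant factor, without any complexity assumption: there are unconstrained quartic problems in which every better point has too many binary digits. We do not prove a matching lower bound for (a).

*Key words:* Nonconvex nonlinear programming, local minimum, degenerate KKT point, Milnor number, bit complexity.

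## 1. Introduction

Consider the nonlinear program

$$\text{minimize }\ \theta(x)\quad\text{subject to }\ g_i(x)\ge 0,\quad i=1,\dots,m, \tag{1}$$

where $\theta$ and the $g_i$ are integer polynomials in $n$ variables. Its *size* $L\ge2$ bounds $n$, the degrees, and the number of bits in the lists of monomials. The point under examination is the origin, and $\theta(0)=0$. When the degree is fixed, any rational point can be moved to the origin at polynomial cost. Rational numbers are written as quotients of binary integers.

Murty and Kabadi [15] proved that it is NP-hard to recognize that a given point is not a local minimum, even for an unconstrained quartic. They also observed that the second order conditions leave degenerate KKT points undecided. In this paper we ask how the cost of deciding, and of moving to a better point, grows with the amount of degeneracy. We measure degeneracy by the multiplicity of the point as a solution of the KKT equations.

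Unconstrained cubics can be tested in polynomial time [1]. For higher degrees there are classical derivative tests [4], and criteria and symbolic algorithms that use the tangency variety [10, 17]; see also [18]. The general bounds of real algebraic geometry [2] are exponential in $n$.

Estimates for the distance from a multiple zero to the other zeros are given in [5, 7] for a Jacobian of nullity one. For any nullity, the estimates of [3] use matrices indexed by all monomials of degree up to the multiplicity $\mu$. Even after the nondegenerate variables are eliminated, such a matrix has about $\binom{\mu+k}{k}$ rows, where $k$ is the nullity.

We show that the correct exponent for a descent step is of order $\log k$, rather than $k$. For unconstrained problems of finite multiplicity $\mu$, Theorem 1 says that local minimality can be read off from a ball of radius $2^{-B}$, where

$$B=L^{O(1)}\mu^{O(\log (k+2))}.$$

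This is a nonlinear counterpart of the gap estimate for quadratic programs in [15, Lemma 2]. Theorem 2 gives a deterministic algorithm for (a) and (b) with a running time of the same form. Theorem 3 extends it to (1). Theorem 4 shows that the exponent cannot be improved for (b). In particular, a descent step cannot be taken in time polynomial in the size and the multiplicity.

All constants hidden in $O(\cdot)$ are absolute, and $\log\log\kappa$ is read as $1$ when $\kappa<4$.

## 2. Multiplicity measures the degeneracy of a stationary point

Let $S=\mathbb Q[[x_1,\dots,x_n]]$, with maximal ideal $\mathfrak m$. For a series $g=\sum g_\alpha x^\alpha$ put $\|g\|_\rho=\sum|g_\alpha|\rho^{|\alpha|}$.

Let $\Phi=(\Phi_1,\dots,\Phi_m)$ be polynomials vanishing at $0$, and let $I\subset S$ be the ideal they generate. The *local algebra* of $\Phi$ is $A=S/I$, and the *multiplicity* is $\mu=\dim_{\mathbb Q}A$. It is finite exactly when $0$ is isolated among the complex zeros. The *nullity* $k$ of the Jacobian at $0$ equals $\dim \mathfrak mA/\mathfrak m^2A$. We use the following standard facts for finite $\mu$ [13].

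- **(F1)** $\mathfrak m^\mu\subset I$.
- **(F2)** If $m=n$, then $S/(\Phi_1,\dots,\Phi_{n-1})$ is a free module of rank $\mu$ over $\mathbb Q[[\Phi_n]]$. Any lift of a basis of $A$ is a basis.
- **(F3)** If $m=n$, then $\mu$ is at least the product of the orders of the $\Phi_i$. Hence $\mu\ge 2^k$.

Let $f$ be an integer polynomial with $f(0)=0$ and $\nabla f(0)=0$. Its multiplicity, or Milnor number, is that of $\nabla f$. Here $k$ is the nullity of the Hessian, so $\mu=1$ exactly when the Hessian is nonsingular.

**Example 1.** The quartic $\sum_{j<n}(x_{j+1}-x_j^2)^2-x_n^3$ has $k=1$ and $\mu=3\cdot2^{n-1}-1$. Thus the nullity does not bound the multiplicity.

**Example 2.** The quartics of [15] have the form $\sum d_{ij}x_i^2x_j^2$ with $(d_{ij})$ symmetric. If all principal minors are nonzero, the gradient consists of $n$ cubic forms with no nontrivial common zero. Then $k=n$ and $\mu=3^n$.

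We study two problems for an $f$ of size $L$ and finite multiplicity.

**Problem 1.** Is $0$ a local minimum of $f$?

**Problem 2.** If it is not, find a rational $x$ with $f(x)<0$.

Throughout we write

$$\beta=L\,\mu^{\log_2(k+2)}.$$

## 3. How small must a ball be to reveal a local minimum?

The plan is to eliminate half of the degenerate variables at a time. Each such step multiplies the number of digits by a fixed power of $\mu$. The first lemma keeps the linear algebra in each step small.

**Lemma 1.** *Let $A$ have finite dimension $\mu$. There is a change of variables $x_i'=x_i+\sum_{j>i}t_{ij}x_j$, with integers $0\le t_{ij}\le n\mu^2$, such that*

$$\mathfrak m^DA\subset(x_1',\dots,x_p')A$$

*for all $0\le p\le n$ and $1\le D\le\mu$ satisfying $\dim \mathfrak m^DA/\mathfrak m^{D+1}A<\binom{D+p}{p}$.*

**Proof.** Green's hyperplane restriction theorem [9] has the following consequence. Let $G$ be a graded quotient of a polynomial ring in characteristic zero, with $\dim G_D<\binom{D+p}{p}$ and $p\ge1$. Then $\dim (G/\ell G)_D<\binom{D+p-1}{p-1}$ for a general linear form $\ell$.

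Apply this $p$ times to the associated graded ring $G$ of $A$. For general forms we get $G_D=\sum_{i\le p}\ell_iG_{D-1}$, and Nakayama's lemma gives $\mathfrak m^DA\subset(\ell_1,\dots,\ell_p)A$.

The spans of $x_1',\dots,x_p'$ are dense in the Grassmannian. So the equality for $G_D$ holds with $\ell_i=x_i'$ wherever a certain minor is nonzero. This minor is a nonzero polynomial of degree at most $\mu$ in the $t_{ij}$. The product of these minors has degree at most $n\mu^2$, so it is nonzero somewhere on the stated grid. □

**Lemma 2.** *Let $\Phi_1,\dots,\Phi_m$ be integer polynomials vanishing at $0$, in $n\le L$ variables, with degrees at most $L$ and $\|\Phi_i\|_1\le2^L$. Suppose that the multiplicity $\mu$ is finite. There is $B=\beta^{O(1)}$, independent of $m$, with the following property. If the monomials $e_1,\dots,e_\mu$ form a basis of $A$, then every monomial $g$ of degree at most $\mu$ can be written as*

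$$g=\sum_a\lambda_ae_a+\sum_iq_i\Phi_i, \tag{2}$$

*where the $\lambda_a$ are rationals of at most $B$ bits, and $q_i\in S$ satisfies $\|q_i\|_{2^{-B}}\le2^B$.*

**Proof.** Work in the coordinates of Lemma 1. The change of variables and its inverse have integer coefficients of $(L\mu)^{O(1)}$ bits.

Say that a family of series has *height* at most $h$ if there is a positive integer $\Delta\le2^h$ such that, for every member $g$, the series $\Delta g(\Delta x)$ has integer coefficients and $\|g\|_{2^{-h}}\le2^h$. For vectors, this refers to their components.

Put $S_c=\mathbb Q[[x_1,\dots,x_c]]$. A *reduction to $c$ variables* consists of a list $e$ of at most $\mu$ distinct monomials in $x_{c+1},\dots,x_n$, together with $S_c$-linear, $\mathfrak m$-adically continuous maps $\lambda:S\to S_c^{\,e}$ and $q:S\to S^m$, such that

$$g=\lambda(g)\cdot e+q(g)\cdot\Phi,\qquad \lambda(e_a)=\varepsilon_a. \tag{3}$$

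Here $\varepsilon_a$ is a unit vector. The height of the reduction is that of the family of all $\lambda(g)$ and $q(g)$ with $g$ a monomial.

For $c=n$ take $e=(1)$, $\lambda=\mathrm{id}$ and $q=0$. We start with a height bound $h=(L\mu)^{O(1)}$ that also bounds $\log_2\|\Phi_i\|_1$. We then pass through

$$c=n,\ k,\ \lfloor k/2\rfloor,\ \lfloor k/4\rfloor,\ \dots,\ 0.$$

Consider one step, from a reduction to $c$ variables of height at most $h$ to a reduction to $p<c$ variables. Write $y=(x_1,\dots,x_p)$ and $w=(x_{p+1},\dots,x_c)$.

*Choice of the degree.* Take $D=1$ in the step from $n$ to $k$, and $D=\mu$ in the halving step from $1$ to $0$. In the other steps take the least $D$ with $\binom{D+p}{p}>\mu$. In all cases $D\le\mu$, and Lemma 1 gives $\mathfrak m^DA\subset yA$.

Call the vectors $w^\gamma\varepsilon_a$ with $|\gamma|\le D$ *short*, and let $N$ be their number. In the step from $n$ to $k$, we have $N\le n+1$. In every halving step, $N\le2\mu^3$. This is clear for $p=0$. For $p\ge1$ it follows from $c-p\le p+1\le k<\mu$ and

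$$\binom{D+p+1}{p+1}=\binom{D+p-1}{p}\frac{(D+p)(D+p+1)}{D(p+1)}\le\mu(D+p+1).$$

*Linear algebra.* The short vectors form a basis of

$$V=S_c^{\,e}\big/\big((y)+(w)^{D+1}\big)S_c^{\,e}.$$

By (3), the map $u\mapsto u\cdot e$ from $S_c^{\,e}$ to $A$ is onto, with kernel $\lambda(I)$. It induces a surjection $V\to A/yA$. By continuity, the kernel of this surjection is spanned by the vectors $u=\lambda(g\Phi_i)$, with $g$ a monomial. Call these vectors *relations*. Each satisfies $u\cdot e=v\cdot\Phi$ with $v=g\varepsilon_i-q(g\Phi_i)$. The family of all such $u$ and $v$ has height $O(h)$.

Choose short vectors whose images form a basis of $A/yA$. The corresponding monomials $w^\gamma e_a$ are the new list $e'$. Complete the chosen vectors to a basis of $V$ by adding relations. Every short vector $g$ then has a decomposition

$$g=Ug+\Lambda g+\Theta g. \tag{4}$$

Here $Ug$ is a rational combination of the chosen relations, $\Lambda g$ is a rational combination of the chosen short vectors, and $\Theta g$ is zero in $V$. Let $Qg$ be the combination of the vectors $v$ that corresponds to $Ug$, so that $Ug\cdot e=Qg\cdot\Phi$.

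The coordinates of the relations in $V$ have numerators and a common denominator of $O(Dh)$ bits. By Cramer's rule, the vectors $Ug$, $\Lambda g$, $\Theta g$, $Qg$ and the old reduction together have height at most $H=(2ND)^{O(1)}h$. Let $\Delta$ be the associated integer. Enlarge $H$ by $\log_2\mu$, so that the norm bound $2^H$ also holds for the sum over the components of a vector in $S_c^{\,e}$.

If $g=w^\gamma\varepsilon_a$ with $|\gamma|=D$, then $\Lambda g=0$, because $g$ maps to zero in $A/yA$. When $|\gamma|>D$, fix a factorization of $g$ into a monomial and a short vector of degree $D$. Define $Ug,\Lambda g,\Theta g,Qg$ by multiplying their values on that short vector by the monomial. Extend these four maps continuously and $S_p$-linearly to $S_c^{\,e}$. Equation (4) still holds.

*Division.* We use the usual geometric series argument for division of power series [8]. Give each $w_i$ weight $1$ and each $y_i$ weight $D+1$. For short $g$, every term of $\Theta g$ has weight at least $D+1$. So $\Theta$ raises weights, and $(1-\Theta)^{-1}=\sum_j\Theta^j$ is defined. Put

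$$\lambda'=\Lambda(1-\Theta)^{-1}\lambda,\qquad q'=q+Q(1-\Theta)^{-1}\lambda.$$

By (4), and because $\Lambda g=g$ and $\Theta g=0$ for the chosen short vectors, this is a reduction to $p$ variables with list $e'$.

*Height of the new reduction.* Let $\rho=2^{-(H+1)(D+2)}$. Let $\|\cdot\|_*$ be the sum of the absolute values of all coefficients, where a term of weight $\omega$ is multiplied by $\rho^\omega$. For short $g$,

$$\|\Theta g\|_*\le2^H(2^H\rho)^{D+1}\le\tfrac12\rho^D\le\tfrac12\|g\|_*.$$

Hence $(1-\Theta)^{-1}$ has norm at most $2$.

Call a vector *integral* if each coefficient of weight $\omega$ has denominator dividing $\Delta^{(D+2)\omega}$. For short $g$, a coefficient of $\Theta g$ of weight $\omega\ge D+1$ has denominator dividing $\Delta^{\omega+1}$. Since $\omega+1\le(D+2)(\omega-D)$, the map $\Theta$ preserves integrality.

For any monomial $g\in S$, the vector $\Delta\lambda(g)$ is integral and $\|\lambda(g)\|_*\le2^H$. So the vectors $(1-\Theta)^{-1}\lambda(g)$ have height $O(D^2H)$. To apply $\Lambda$ or $Q$, we split such a vector into $N$ parts, divide each part by a monomial of degree at most $D$, multiply by a vector of height at most $H$, and add. The new height is therefore $(2ND)^{O(1)}h$.

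*Conclusion.* The first step multiplies the height by $L^{O(1)}$. There are $O(\log(k+2))$ halving steps, and each multiplies it by $\mu^{O(1)}$. At $c=0$ the list $e$ is a basis of $A$, and the height is $\beta^{O(1)}$. Undoing the change of variables, and passing to the prescribed basis by Cramer's rule, costs another factor $(L\mu)^{O(1)}$. □

**Theorem 1.** *Let $f$ have size $L$ and finite multiplicity $\mu$. There is $B=\beta^{O(1)}$ such that, for $0<r\le2^{-B}$, the minimum of $f$ over the ball $|x|\le r$ is $0$ if the origin is a local minimum, and is at most $-r^{\mu+2}$ otherwise.*

**Proof.** Apply Lemma 2 to $\Phi=\nabla f$ and $g=x_i^\mu$. By (F1), all the $\lambda_a$ vanish. So there is $\rho=2^{-\beta^{O(1)}}$ such that

$$|\nabla f(x)|\ge\rho|x|^\mu\quad\text{for }|x|\le\rho. \tag{5}$$

Put $\gamma=\rho/(\mu+1)$, and consider the flow $\dot x=-\nabla f(x)$ in this ball. By (5), while a trajectory passes between two radii $r_1<r_2$, the value of $f$ falls by at least $\gamma(r_2^{\mu+1}-r_1^{\mu+1})$.

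Suppose that $0$ is not a local minimum. Start the flow arbitrarily near $0$, at a point where $f<0$. The ball of radius $r\le\rho$ contains no stationary point with $f<0$, so the trajectory leaves it. Hence the minimum over this ball is at most $-\gamma r^{\mu+1}$. This is at most $-r^{\mu+2}$ when $r\le\gamma$.

Suppose now that $0$ is a local minimum. It is an isolated stationary point, so it is asymptotically stable. Let $\Omega$ be the set of points whose trajectory stays in $|x|<\rho$ and tends to $0$. This set is open, and $f(x)\ge\gamma|x|^{\mu+1}$ on it.

Let $x$ be a limit of points of $\Omega$, with $f(x)<\gamma\rho^{\mu+1}$. By continuity, the inequality $f\ge\gamma|\cdot|^{\mu+1}$ holds along the trajectory of $x$. So this trajectory stays in a compact part of the open ball and tends to its only stationary point. Thus $x\in\Omega$.

Consequently $\Omega$ contains every connected set through $0$ on which $f<\gamma\rho^{\mu+1}$. The ball of radius $2^{-L-1}\gamma\rho^{\mu+1}$ is such a set, and so $f\ge0$ on it. □

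## 4. Can we take a descent step efficiently?

We first compute local algebras. The recursion in the next lemma is a primal form of Mourrain's method [14]. Lemma 2 supplies its bit complexity.

**Lemma 3.** *Given a system $\Phi$ of size $L$ and nullity $k$, and an integer $\mu$, we can decide in $\beta^{O(1)}$ bit operations whether its multiplicity is at most $\mu$. If so, we also obtain a monomial basis of $A$ and the matrices of multiplication by the variables.*

**Proof.** Starting from $J=\mathfrak m$, replace $J$ repeatedly by $I+\mathfrak mJ$. This produces the ideals $I+\mathfrak m^j$. Stop when $\dim S/J$ exceeds $\mu$ or fails to increase. In the second case $J=I$, by Nakayama's lemma. There are at most $\mu$ rounds.

Each round starts with the multiplication matrices of $E=S/J$ in a monomial basis. Their entries have $\beta^{O(1)}$ bits, by Lemma 2 applied to $I+\mathfrak m^j$. It remains to perform a round in polynomial time.

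On $E\oplus E^n$ define

$$X_i(a;u)=(x_ia;\ a\varepsilon_i).$$

Let $W$ be the sum of the images of the commutators of the $X_i$. It lies in $0\oplus E^n$, which every $X_i$ annihilates. So $(E\oplus E^n)/W$ is an $S$-module, and $\mathfrak mJ$ annihilates its element $v=(1;0)$.

Choose a linear section $\sigma:E\to S/\mathfrak mJ$ with $\sigma(1)=1$, and put

$$\varphi(a;u)=\sigma(a)+\sum_i\big(x_i\sigma(u_i)-\sigma(x_iu_i)\big).$$

Then $\varphi X_i=x_i\varphi$ and $\varphi(v)=1$. Hence the annihilator of $v$ is exactly $\mathfrak mJ$. It follows that $S/(I+\mathfrak mJ)$ is the quotient of $Sv$ by the span of the vectors $\Phi_iv$. This is computed by linear algebra. □

The method only evaluates the $\Phi_i$ at matrices. So a generator may be supplied as a power of a polynomial, with the exponent counted in the size.

**Lemma 4.** *Let $\Phi$ be a system of $n$ equations in $n$ variables, of size $L$, nullity $k$, and multiplicity at most $\mu$, where $\mu\ge2$. There is $B=\beta^{O(1)}$ with the following property. For $r=2^{-R}$ with an integer $R\ge B$, we can compute in $(R\beta)^{O(1)}$ bit operations a list that contains a point within $r^{\mu+2}$ of every complex solution of*

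$$\Phi(z)=(0,\dots,0,r^2),\qquad|z|\le2^{-B}. \tag{6}$$

**Proof.** We use the classical device of reading solutions from the eigenvalues of multiplication matrices.

Compute a monomial basis $e$ of $A$. It contains $1$. Let $B_0$ be the bound of Lemma 2, and put $\rho=2^{-B_0}$. Extend (2) to all monomials by multiplying the identities of top degree by monomials. The maps $\lambda_a$ and $q_i$ then become linear operators of norm at most $K=2^{B_0(\mu+1)}$ with respect to $\|\cdot\|_\rho$.

Let $M_i(b)$ be the matrix whose $a$th row is

$$\sum_{j\ge0}b^j\lambda\big(q_n^{\,j}(x_ie_a)\big).$$

Its $j$th coefficient has entries of absolute value at most $K^{j+1}$. Iterating (2) shows that $M_i(b)$ represents multiplication by $x_i$ on the free module of (F2), with $b=\Phi_n$. Hence the matrices $M_i(b)$ commute.

Take $B\ge B_0$ large enough that $2K\le1/r$. Iterating (2) at a solution $z$ of (6) gives $M_i(r^2)e(z)=z_ie(z)$, with $e(z)\ne0$. Thus $z$ is a joint eigenvalue of the $M_i(r^2)$.

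The first $N$ coefficients of $M_i(b)$ determine $M_i(r^2)$ entrywise to within $r^{N-1}$. They are found by linear algebra in the local algebra of $(\Phi_1,\dots,\Phi_{n-1},\Phi_n^N)$, which has dimension at most $N\mu$ and nullity at most $k+1$. By Lemma 3 this takes $\beta^{O(1)}$ bit operations when $N=\mu^{O(1)}$.

It remains to match up the coordinates of $z$. Put $\ell_s(x)=\sum_is^{i-1}x_i$ for $s=1,\dots,n\mu$. By Cramer's rule for Vandermonde matrices, there is $\Gamma=(n\mu)^{O(n^2)}$ such that, for each vector $v$, the inequality $|v|\le\Gamma|\ell_s(v)|$ fails for fewer than $n$ values of $s$. So some $\ell=\ell_s$ satisfies

$$|z'-z|\le\Gamma|\ell(z'-z)|$$

for all joint eigenvalues $z'$. Enlarge $B$ so that $\Gamma$, $4\sqrt n$, and the norms of all $M_i(r^2)$ and $\ell_s(M(r^2))$ are at most $1/r$.

Put $\eta=r^{\mu+3}$. For some $\epsilon\in\{\eta^2,\eta^4,\dots,\eta^{2\mu}\}$, none of the numbers $|\ell(z'-z)|$ lies in $[\epsilon\eta,\epsilon/\eta)$. Compute the eigenvalues of $\ell(M)$ and of each $\ell(M)+\epsilon M_i$ to within $\epsilon\eta$.

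Let $\xi$ be the approximation to $\ell(z)$, and let $\xi_i$ be the computed eigenvalue of $\ell(M)+\epsilon M_i$ nearest to $\xi$. Then $\xi_i$ approximates $\ell(z')+\epsilon z_i'$ for some $z'$ with $|\ell(z'-z)|\le3\epsilon/r<\epsilon/\eta$. By the choice of $\epsilon$, we have $|\ell(z'-z)|<\epsilon\eta$. Therefore

$$|(\xi_i-\xi)/\epsilon-z_i|\le4\eta\quad\text{for all }i.$$

List the resulting points for all choices of $s$, $\epsilon$ and $\xi$.

The spectra of two matrices $X,Y$ of order $d$ are within Hausdorff distance $(\|X\|+\|Y\|)^{1-1/d}\|X-Y\|^{1/d}$ [6]. So $N=O(\mu^3)$ suffices. Eigenvalues of rational matrices can be approximated in time polynomial in their size and the number of digits required [16]. □

**Theorem 2.** *There is a deterministic algorithm that solves Problems 1 and 2, for every $f$ of size $L$ and finite multiplicity $\mu$, in*

$$L^{O(1)}\mu^{O(\log(k+2))}\le L^{O(1)}\mu^{O(\log\log\mu)}$$

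*bit operations. The number $\mu$ need not be given.*

**Proof.** If the Hessian at $0$ is positive definite, the origin is a local minimum. If it is not positive semidefinite, Gaussian elimination gives a direction of negative curvature, and a step of length $2^{-L^{O(1)}}$ solves Problem 2. So assume that it is positive semidefinite and singular. Compute $\mu$ by Lemma 3, doubling the bound until it is accepted.

The equations $\nabla f(x)+tx=0$ describe the tangency variety used in [10, 17]. We add one equation, and consider

$$\Psi_a(x,t)=\big(\nabla f(x)+tx,\ \ x^{\mathrm T}x-at^3\big).$$

This system has nullity $k+1$. By (F2), $\mathbb Q[[x,t]]/(\nabla f+tx)$ is free of rank $\mu$ over $\mathbb Q[[t]]$. If $X(t)$ is the matrix of multiplication by $x^{\mathrm T}x$, the multiplicity of $\Psi_a$ is the order in $t$ of $\det(X(t)-at^3\,\mathrm{Id})$.

The coefficient of $t^{3\mu}$ in this determinant is a polynomial in $a$ of degree exactly $\mu$. So some $a\in\{1,\dots,\mu+1\}$ gives multiplicity at most $3\mu$. Find such an $a$ by Lemma 3.

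Let $r=2^{-R}$, where the integer $R$ is a sufficiently large fixed power of $\beta$, rounded up. Apply Lemma 4 to $\Psi_a$ with the bound $3\mu$, and take the real parts of the $x$-components of the listed points. If one of them satisfies $|x|\le3r$ and $f(x)<0$, output it. By Theorem 1 the origin is then not a local minimum. Otherwise report that it is a local minimum.

To justify this report, suppose that the origin is not a local minimum. Minimize the continuously differentiable function

$$f(x)+\tfrac38a^{-1/3}\max\{|x|^2-r^2,0\}^{4/3}$$

over $|x|\le2r$. By Theorem 1 its minimum is at most $-r^{\mu+2}$. On the boundary it is positive, because $f(x)\ge-2^L|x|^3$ while the second term is at least $\tfrac38a^{-1/3}r^{8/3}$.

So a minimizer $x^*$ is interior, and it satisfies $f(x^*)\le-r^{\mu+2}$ and

$$\nabla f(x^*)+tx^*=0,\qquad t=\big(\max\{|x^*|^2-r^2,0\}/a\big)^{1/3}.$$

By (5), $t>0$. Hence $\Psi_a(x^*,t)=(0,r^2)$, with $t\le2r^{2/3}$. The list therefore gives a point within $r^{3\mu+2}$ of $x^*$. Since $|\nabla f|<1$ on $|x|\le3r$, this point passes the test. □

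We now return to (1). Suppose that $0$ is a KKT point with multiplier vector $\bar\pi$. Its multiplicity $\kappa$ is that of $(0,\bar\pi)$ as a solution of

$$\nabla\theta(x)-\sum_i\pi_i\nabla g_i(x)=0,\qquad\pi_ig_i(x)=0\quad(i=1,\dots,m). \tag{7}$$

Strict complementarity is not assumed.

**Theorem 3.** *If $\kappa$ is finite, then in $L^{O(1)}\kappa^{O(\log\log\kappa)}$ bit operations we can decide whether $0$ is a local minimum of (1), and if it is not, find a rational feasible point with $\theta<0$.*

**Proof.** Inactive constraints hold on a ball of radius $2^{-O(L)}$, so we discard them. The remaining gradients $\nabla g_i(0)$ are independent, since otherwise (7) has a line of solutions. Thus $\bar\pi$ is rational, with $L^{O(1)}$ bits.

Split $x=(v,y)$ so that $\partial g/\partial y$ is nonsingular at $0$, and put $u=(v,s)$ with $s\in\mathbb R^m$. The equations

$$g_i(v,y)=s_i^2,\qquad\nabla_y\theta=\sum_i\pi_i\nabla_yg_i \tag{8}$$

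determine $y$ and $\pi-\bar\pi$ as analytic functions of $u$. By the contraction proof of the implicit function theorem, these functions are defined and bounded by $1$ on a complex ball of radius $2^{-L^{O(1)}}$.

Put $f(u)=\theta(v,y(u))$. The origin is a local minimum of (1) exactly when it is one of $f$, and

$$\nabla f=\Big(\nabla_v\theta-\sum_i\pi_i\nabla_vg_i,\ \ 2\pi_1s_1,\dots,2\pi_ms_m\Big). \tag{9}$$

So the local algebra of $\nabla f$ is that of the polynomial system formed by (8) and the right side of (9). This algebra is a module over the local algebra of (7). It is generated by the squarefree monomials in those $s_i$ for which $\bar\pi_i=0$. If there are $d$ such indices, then $\kappa\ge2^d$ by (F3). Hence $f$ has multiplicity $\mu\le2^d\kappa\le\kappa^2$.

Now repeat the proofs of Theorems 1 and 2 for $f$. Whenever Lemma 2, 3 or 4 is used, express $\nabla f$ by (9) and adjoin the equations (8). Cauchy's estimates bound the first three derivatives of $f$ near $0$ by $2^{L^{O(1)}}$, which is all that the remaining estimates need.

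If $0$ is not a local minimum, the list so obtained contains a point within $r^{\mu+4}$ of a feasible $x^*$ with $\theta(x^*)\le-r^{\mu+2}$ and $|x^*|\le2^{L^{O(1)}}r$. If the Hessian of $f$ has a direction of negative curvature, we get such a point directly by taking a step of length about $r$ and applying Newton's method to (8).

Choose a rational $p$ of $L^{O(1)}$ bits with $\nabla g_i(0)p=1$ for all $i$, and add $r^{\mu+3}p$ to each listed point. The point near $x^*$ becomes feasible and still has $\theta<0$. Accept a point if it is feasible, has $\theta<0$, and has norm at most $r^{1/2}$. Any accepted point corresponds to a $u$ with $|u|\le r^{1/5}$ and $f(u)<0$. For $R$ large enough, Theorem 1 then shows that $0$ is not a local minimum. □

## 5. Can the exponent be improved?

We now show that the repeated growth of digits in Lemma 2 really occurs.

**Theorem 4.** *For all integers $c\ge3$ and $M\ge c^c$ there is an integer polynomial $f$ of degree four, with $f(0)=0$ and $\nabla f(0)=0$, such that*

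1. *$L\le M^{O(1)}$, $\mu\le M^7$ and $k\le c$;*
2. *the origin is not a local minimum;*
3. *every real point with $f<0$ has a nonzero coordinate of absolute value less than $2^{-M^{\ln c}}$.*

Every solution of Problem 2 for this $f$ has at least $M^{\ln c}$ bits. Fixing $c$ and letting $M$ grow shows that a bound $O((L\mu)^a)$ for problems of nullity at most $c$ requires $a=\Omega(\log c)$. Taking $M=c^c$ rules out every bound of the form $L^{O(1)}\mu^{o(\log\log\mu)}$.

**Proof.** Call a quantity *moderate* if its absolute value is at most $2^{M^{O(1)}}$. For $j=1,\dots,c-1$ put

$$d_j=\lceil M^{1/(c-j)}\rceil,\qquad\rho_1=2,\qquad\rho_{j+1}=\rho_j^{\,d_j}.$$

Then $\log_2\rho_c=d_1\cdots d_{c-1}\ge M^{\ln c}$.

Regard the variables $y_0,\dots,y_{c-1}$ as the coefficients of $y(z)=\sum_ay_az^a$, and put $\ell_j=y(\rho_j)$. These linear forms have enormous coefficients. We will impose $\ell_1=\dots=\ell_{c-1}=0$ by equations whose coefficients are moderate.

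*The equations.* For $s\in\{0,-1,\dots,1-c\}$ and a polynomial $R(z)$ with coefficients in $\mathbb Z[y_0,\dots,y_{c-1}]$, define

$$(T_sR)(z)=\frac{R(s)y(z)-y(s)R(z)}{z-s}.$$

This is a polynomial of degree at most $\max\{\deg R,c-1\}-1$, and

$$(T_sR)(\rho_j)=\frac{y(s)}{s-\rho_j}R(\rho_j)+\frac{R(s)}{\rho_j-s}\,\ell_j. \tag{10}$$

If $\deg R<c$, let $D_{j,s}R$ be the result of applying $T_s$ exactly $cd_j$ times to $R(z^{d_j})$. Its degree is again less than $c$. Define the forms

$$G_{i,s}=(D_{1,s}\cdots D_{i-1,s}\,y)(2)\quad(1\le i<c),\qquad Z=(D_{1,0}\cdots D_{c-1,0}\,1)(2).$$

Each involves at most $c^2M$ applications of $T_s$ to polynomials of degree at most $cM$. So all polynomials met along the way have moderate coefficients when $|y|_\infty\le2$.

Iterating (10) gives

$$(D_{j,s}R)(\rho_j)=a_{j,s}R(\rho_{j+1})+C\ell_j,\qquad a_{j,s}=\Big(\frac{y(s)}{s-\rho_j}\Big)^{cd_j}.$$

Here and below, $C$ denotes a polynomial in the $y_a$, not always the same, that is moderate on $|y|_\infty\le2$. This bound uses only $|\rho_j-s|\ge1$.

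Put $\hat\ell_{i,s}=a_{1,s}\cdots a_{i-1,s}\ell_i$. Then

$$G_{i,s}=\hat\ell_{i,s}+\sum_{j<i}C\hat\ell_{j,s},\qquad Z=a_{1,0}\cdots a_{c-1,0}+\sum_{j<c}C\hat\ell_{j,0}.$$

The first system is triangular with unit diagonal. So the $G_{i,s}$ and the $\hat\ell_{i,s}$ generate the same ideal, and

$$Z=\pm\epsilon y_0^{\,\zeta}+\sum_{j<c}CG_{j,0},\qquad \zeta=c\sum_jd_j,\quad\epsilon=(\rho_2\cdots\rho_c)^{-c}. \tag{11}$$

*Their multiplicity.* Let $\mathfrak b$ be the ideal generated by the $G_{i,s}$ and the powers $y_a^{\zeta+1}$. Put $\mathfrak b_i=\mathfrak b+(\ell_1,\dots,\ell_i)$, so that $\mathfrak b_1=\mathfrak b$.

For $2\le i<c$, the module $\mathfrak b_i/\mathfrak b_{i-1}$ is generated by $\ell_i$. It is annihilated by $\ell_1,\dots,\ell_{i-1}$, and by every $y(s)^\delta$ with $\delta=c(d_1+\dots+d_{i-1})\le c^2d_{i-1}$. Evaluations of $y(z)$ at $c$ distinct points are independent linear forms. So the dimension of this module is at most

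$$(c^2d_{i-1})^{c-i+1}\le(2c^2)^cM\le M^4.$$

The quotient by $\mathfrak b_{c-1}$ has dimension $\zeta+1\le M^4$. Hence $\mathfrak b$ has codimension at most $M^5$. Thus the contributions of the stages to the multiplicity add, whereas their contributions to $\log\rho_c$ multiply.

*The quartic.* The definitions give a program of $M^{O(1)}$ steps that computes $Z$, the $G_{i,s}$ and the $y_a^{\zeta+1}$. Each step is a product of two earlier values, or a linear combination of earlier values with moderate integer coefficients. The powers $y_a^{\zeta+1}$ are computed by repeated multiplication by $y_a$. All intermediate values vanish at $y=0$ and are moderate on $|y|_\infty\le2$.

Introduce a variable $w$ for each step. The *residual* of a step is this variable minus the step's expression in the earlier variables. Let $h_1,h_2,\dots$ be all the residuals, together with the variables that hold the $G_{i,s}$ and the $y_a^{\zeta+1}$. Let $w_Z$ be the variable that holds $Z$. Define

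$$f=\sum_lt_lh_l^2-w_Z^2+w_Z^4,$$

with weights $t_l\ge4K^2$, where $K$ is a moderate integer chosen below.

Let $y$ run over the multiples of $\prod_{j<c}(z-\rho_j)$, and make all residuals zero. The $G_{i,s}$ vanish on this line, and $y_0\ne0$ except at the origin. By (11),

$$f=-\epsilon^2y_0^{2\zeta}+O(y_0^{2\zeta+2})$$

as $y_0\to0$, with a constant depending on $f$. This proves assertion 2.

Now take any real point with $f<0$, and put $\sigma=\max_l|h_l|$. Then $2K\sigma<|w_Z|<1$. If $|y_a|>2$, every variable in the computation of $y_a^{\zeta+1}$ exceeds $2$ in absolute value, which contradicts $\sigma<1$. So $|y|_\infty\le2$.

By induction over the steps, each $w$ differs from its exact value by at most a moderate multiple of $\sigma$. The multiple does not depend on $K$, provided that $K$ exceeds it. With (11), we may therefore choose a moderate $K$ such that

$$|w_Z|\le\epsilon|y|_\infty^{\zeta}+K\sigma,\qquad|y|_\infty^{\zeta+1}\le K\sigma.$$

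Combining these with $2K\sigma<|w_Z|$ gives $|y|_\infty^{\zeta+1}<\epsilon|y|_\infty^{\zeta}$. Hence $0<|y|_\infty<\epsilon<1/\rho_c$, which proves assertion 3.

*Choice of the weights.* First take complex weights that are algebraically independent over $\mathbb Q$, and let $J$ be the ideal generated by $\nabla f$ in the complex power series ring. We claim that each $h_l^2$ is integral over $J$. This is a case of Teissier's idealistic Bertini theorem [19], and it has a short proof.

By the valuative criterion [11], it suffices to compare orders along formal arcs $x(\tau)$ through $0$. Let $\nu$ be the order of $\nabla f(x(\tau))$. By the chain rule, $f(x(\tau))$ has order at least $\nu$. Choose a derivation $\partial$ of $\mathbb C$ with $\partial t_l=1$ that kills the other weights, and apply it to coefficients. Then

$$\partial\big(f(x(\tau))\big)=h_l(x(\tau))^2+\nabla f(x(\tau))\cdot\partial x(\tau).$$

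So $h_l(x(\tau))^2$ has order at least $\nu$, as claimed.

The Hessian of $f$ at $0$ with respect to the $w$ variables is positive definite for large real weights. It is therefore nonsingular for our generic weights. So the equations $\partial f/\partial w=0$ define a regular local ring $\mathcal O$ of dimension $c$. The ideal $J\mathcal O$ has $c$ generators, so its codimension $\mu$ equals its Hilbert–Samuel multiplicity $e(J\mathcal O)$.

The ideal $\mathfrak a=(h_1,h_2,\dots)$ has the same codimension as $\mathfrak b$. Lech's inequality [12] says that an ideal of finite codimension $N$ in a regular local ring of dimension $c$ has multiplicity at most $c!N$. The $h_l^2$ generate an ideal with the same integral closure as $\mathfrak a^2$. Hence

$$\mu=e(J\mathcal O)\le e(\mathfrak a^2\mathcal O)=2^ce(\mathfrak a\mathcal O)\le2^cc!\,M^5\le M^7.$$

Finally, by Nakayama's lemma, $\mu\le M^7$ holds exactly when $J+\mathfrak m^{M^7+1}$ has codimension at most $M^7$. This is a rank condition on a matrix of moderate order whose entries are affine in the weights. So there is a nonzero polynomial in the weights, of moderate degree, whose nonvanishing guarantees both this condition and the nonsingularity of the Hessian in $w$. It is nonzero at some moderate integers $t_l\ge4K^2$. These weights give assertion 1. □

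## 6. What should we expect of algorithms at degenerate points?

Murty and Kabadi [15] proposed that algorithms for nonconvex problems should aim at a descent sequence converging to a KKT point. Theorem 3 describes the cost of going further, when that point is known exactly and has finite multiplicity. The dependence on the number of variables and constraints is polynomial, and the dependence on the multiplicity is only slightly worse than polynomial. Theorem 4 shows that this slight excess is unavoidable for any method that writes its next iterate as a vector of fractions.

Two cases are not settled here. Our upper bounds say nothing about KKT points that are not isolated among the complex solutions of (7). Also, Theorem 4 bounds the length of a better point, and not the time needed to decide whether one exists. We do not know whether Problem 1 alone can be solved in $(L\mu)^{O(1)}$ bit operations. An algorithm that does so would have to recognize the quartics of Theorem 4 without writing down any better point.
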